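# The Optimal Sample Complexity of Replicable Prediction at Many Hidden Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise replicable learner repeats its prediction at any one fixed query after retraining with the same seed. We ask what it costs to repeat all predictions on a fixed set of $k$ queries, when the learner must return one function without seeing that set. For thresholds, and for every class of VC dimension one and infinite Littlestone dimension on a countable domain, the agnostic sample complexity is

$$\Theta\left(\frac1{\rho^2\alpha^2}+\frac{k^2}{\rho^2\alpha^{4/3}}+\frac{\log(1/\beta)}{\alpha^2}\right).$$

Here $\alpha$ is the excess risk, $\beta$ the failure probability, and $\rho$ the probability that some answer changes. Thus about $\alpha^{-1/3}$ queries have the same order of cost as one. This saving can vanish in VC dimension three. For every $d\ge3$, an explicit class of VC dimension $d$ has leading cost $dk^2/(\rho^2\alpha^2)$, which matches the union bound. For the full class on $d$ points the leading cost is $d\min\{k^2,d\}/(\rho^2\alpha^2)$, so $\sqrt d$ hidden queries are as expensive as the whole function. All three rates hold up to universal constants. Finally, no class has intermediate growth in $k$: the cost is bounded if the Littlestone dimension is finite and quadratic otherwise.

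## 1 Introduction

A retrained model is seldom inspected at a single input. A typical check runs it on a list of cases that the trainer has not seen, and one changed answer fails the check. This requirement lies between pointwise replicability, which protects one query, and full replicability, which protects the entire function.

Both endpoints have been studied. Full replicability is impossible even for thresholds [ALMM19, BGH+23]. Pointwise replicability is possible for every VC class [HIY26], and Zhang [Zha26a] showed that its leading agnostic cost is $d/(\rho^2\alpha^2)$. Running that learner with disagreement parameter $\rho/k$ protects any $k$ queries at cost $dk^2/(\rho^2\alpha^2)$. Can a learner do better by making its changes at different queries occur together?

The answer depends on the class. For thresholds, the leading cost is

$$\Theta\left(\rho^{-2}\left[\alpha^{-2}+k^2\alpha^{-4/3}\right]\right). \tag{1}$$

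The factor $k^2$ is unavoidable, but it multiplies a smaller power of $1/\alpha$. For an explicit class in each VC dimension $d\ge3$, no improvement on the union bound is possible. For the full class on $d$ points, the union bound is optimal until $k=\sqrt d$, and the cost then stops growing.

**Why the exponent is 4/3.** The following heuristic explains (1). Suppose the seed spreads the chosen threshold over a window of mass $w$. Two runs with $m$ examples can locate this window by its empirical rank, up to mass $m^{-1/2}$. That error changes a given prediction with probability about $1/(w\sqrt m)$. Inside the window, risk differences are estimated to accuracy $\sqrt{w/m}$. That error changes the prediction with probability about $\sqrt{w/m}/\alpha$. The two probabilities balance at $w=\alpha^{2/3}$, where both equal $\alpha^{-2/3}/\sqrt m$. The choice of the window costs more, but it is paid for once for all queries.

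**Methods and technical contributions.** Our learner selects a window of ranks by randomized bisection and enforces it through a soft penalty. Each decision then depends on a local fluctuation of empirical risk (Proposition 3.1).

The lower bounds must cover improper learners that use the names of points and unrestricted randomness. An order-averaging lemma (Lemma C.1) makes the learner nearly insensitive to names, conditionally on its seed. A shift lemma (Lemma C.2) turns a statistically invisible motion of the distribution into disagreement. In VC dimension three, we replace the line by a circle on which two runs cannot agree on an origin. Ranks are then of no help. For finite classes, a polynomial vector field separates frequent small changes of the output from rare large ones.

**Relation to earlier work.** Replicability is due to Impagliazzo et al. [ILPS22], and its pointwise form to Hopkins, Impagliazzo, and Ye [HIY26]. The closest work is [Zha26a]. We use its optimal one-query rate and its ordering of VC-one classes, and Appendix F extends its cubic potential. Agreeing on a rank is in the spirit of the approximately replicable threshold learner of [HIY26]. We know of no earlier sharp bounds for intermediate $k$ in this model.

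Banihashem et al. [BBE+26] show that $k$ replicable tasks known in advance compose at nearly linear cost. They prove a quadratic lower bound when tasks arrive adaptively with new distributions. Here there is one distribution and the queries are nonadaptive. The quadratic cost comes from committing to one function. Quadratic dependence on $d$ for full replicability is known [BGH+23, HIK+24, Zha26b]; we show that $\sqrt d$ hidden queries already force it.

Ramsey arguments against stable threshold learners appear in [ALMM19]. Lemma C.1 is a finite, averaged form of Kalton's concentration principle for maps into reflexive spaces [Kal07].

**Reading order.** Section 2 gives the model and the three rates. Section 3 builds the learner, and Section 4 presents the two lower bounds that grow without limit in $k$. Section 5 treats finite classes and queries that depend on the seed. The appendices contain the proofs.

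## 2 Model and optimal rates

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have finite VC dimension $d\ge1$. For a distribution $D$ on labeled examples, write $R(h)=\mathbb P_D\{h(X)\ne Y\}$ and $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. A learner $A$ receives $S\sim D^m$, with $m$ fixed in advance, and an independent seed $\omega$. It measurably returns one binary function, which need not lie in $\mathcal H$.

**Definition 2.1 (Accuracy and replicability at $k$ queries).** We call $A$ an *$(\alpha,\beta)$-learner* if $\mathbb P\{R(A(S;\omega))>\mathrm{OPT}+\alpha\}\le\beta$ for every $D$. It is *$(k,\rho)$-replicable* if, for every $D$ and every $Q\subseteq\mathcal X$ with $|Q|\le k$,

$$\mathbb P_{S,S',\omega}\{A(S;\omega)|_Q\ne A(S';\omega)|_Q\}\le\rho,$$

where $S$ and $S'$ are independent. Let $m_{\mathcal H}(k)$ be the least budget of a learner with both properties.

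The learner knows $k$ but not $Q$, and $Q$ may contain points of mass zero. Throughout, $k\ge1$ and $\alpha,\beta,\rho\in(0,1/100)$. We write $\Lambda=\alpha^{-2}\log(1/\beta)$.

**Theorem 2.2 (Optimal sample complexities).** *The following hold with universal constants.*

*(a) If $\mathcal H$ has VC dimension one and infinite Littlestone dimension, then*

$$m_{\mathcal H}(k)=\Theta\left(\frac1{\rho^2\alpha^2}+\frac{k^2}{\rho^2\alpha^{4/3}}+\Lambda\right).$$

*(b) For every $d\ge3$ there is a class $\mathcal H_d$ of VC dimension $d$, independent of the other parameters, with*

$$m_{\mathcal H_d}(k)=\Theta\left(\frac{dk^2}{\rho^2\alpha^2}+\Lambda\right).$$

*The upper bound holds for every class of VC dimension $d$.*

*(c) If $|\mathcal X|=d$ and $\mathcal H=\{-1,+1\}^{\mathcal X}$, then*

$$m_{\mathcal H}(k)=\Theta\left(\frac{d\min\{k^2,d\}}{\rho^2\alpha^2}+\Lambda\right).$$

*The lower bound holds for every class of VC dimension $d$.*

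**Corollary 2.3 (Dichotomy).** *Fix $\mathcal H,\alpha,\beta,\rho$. As $k\to\infty$, the budget $m_{\mathcal H}(k)$ is bounded if $\mathcal H$ has finite Littlestone dimension, and has order $k^2$ otherwise.*

**Conventions and cited inputs.** The letters $c,C$ denote positive universal constants. Hats denote empirical quantities. We use the following results.

- **(I1)** $m_{\mathcal H}(1)=\Theta(d/(\rho^2\alpha^2)+\Lambda)$ [Zha26a, Theorem 2.2]. In particular, every $(k,\rho)$-replicable $(\alpha,\beta)$-learner has $m\ge cd/(\rho^2\alpha^2)$.
- **(I2)** The deviation $Z=\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|$ satisfies $\mathbb EZ\le C\sqrt{d/m}$ and $\mathbb P\{Z>\mathbb EZ+t\}\le e^{-2mt^2}$ [Zha26a, Lemma B.1].
- **(I3)** If $d=1$, there are a countable subclass $\mathcal H_c$, a member $h_0$, and a linear order on $\mathcal H_c$ with two properties. The infimum of $R$ over $\mathcal H_c$ is $\mathrm{OPT}$ for every $D$. For every $x$, there are initial segments $B_x^0\subseteq B_x^1$ such that $h(x)\ne h_0(x)$ exactly when $h\in B_x^1\setminus B_x^0$ [Zha26a, Lemma S6.1].
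- **(I4)** If the Littlestone dimension is infinite, then for every $L$ there are $x_1,\dots,x_L$ and $h_1,\dots,h_L\in\mathcal H$ with $h_j(x_i)=+1$ exactly when $i\ge j$. This is due to Shelah; see [ALMM19, Theorem 3].
- **(I5)** If the Littlestone dimension is finite, then some $(\alpha,\beta)$-learner with finite budget has $\mathbb P\{A(S;\omega)\ne A(S';\omega)\}\le\rho$ for every $D$ [HM25, Theorems 1.1 and 1.4].

## 3 Constructing the learner in VC dimension one

Fix the structure in (I3), and set

$$\varepsilon=\alpha/10,\qquad w=\varepsilon^{2/3},\qquad \lambda=\varepsilon^{1/3},\qquad n=\lfloor\log_2(1/w)\rfloor.$$

The seed consists of independent uniform variables $\theta_j\in[0,\varepsilon2^{-j/4}]$ for $0\le j<n$, and $\theta\in[0,\varepsilon]$. Every stage uses the same sample.

### 3.1 Give each hypothesis a rank

For $h\in\mathcal H_c$, define

$$F(h)=\tfrac12\left(\mathbb P\{h\notin B_X^0\}+\mathbb P\{h\notin B_X^1\}\right)\in[0,1].$$

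This rank is nondecreasing in $h$. For a closed interval $J\subseteq[0,1]$ and a set $B\subseteq\mathcal H_c$, put

$$V(J,B)=\inf_{h\in B}\left[R(h)+\lambda\operatorname{dist}(F(h),J)\right],\qquad V(J)=V(J,\mathcal H_c),$$

with $\inf\varnothing=\infty$. Define $\widehat V$ in the same way from $\widehat R$ and $\widehat F$. The empirical objective takes finitely many values, so its infimum over a nonempty set is attained.

Since $\lambda w=\varepsilon$, the penalty keeps competitive hypotheses within rank distance $O(w)$ of a good window. Since $\lambda=\sqrt w$, errors in the ranks matter no more than local errors in the risk. Let $\mathcal E$ be the event that $|\widehat R-R|\le\varepsilon$ and $|\widehat F-F|\le\varepsilon$ throughout $\mathcal H_c$.

**Proposition 3.1 (Local accuracy of a test).** *Fix closed intervals $J'\subseteq J$ with $|J|\ge w$ and $V(J)\le\mathrm{OPT}+7\varepsilon$, and fix $B\subseteq\mathcal H_c$. Put $\Delta=V(J',B)-V(J)$ and $\widehat\Delta=\widehat V(J',B)-\widehat V(J)$. Then*

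$$\mathbb E\left[\mathbf 1_{\mathcal E}\left|\min\{\widehat\Delta,\varepsilon\}-\min\{\Delta,\varepsilon\}\right|\right]\le C\sqrt{|J|/m}.$$

### 3.2 Agree on a window of ranks

Start with $J_0=[0,1]$. For $j=0,\dots,n-1$, let $J_j^-$ and $J_j^+$ be the closed left and right halves of $J_j$. Set

$$J_{j+1}=\begin{cases}J_j^-,&\widehat V(J_j^-)-\widehat V(J_j)\le\theta_j,\\ J_j^+,&\text{otherwise.}\end{cases} \tag{2}$$

The tolerances sum to less than $7\varepsilon$. They decay more slowly than the errors in Proposition 3.1, so the disagreement probabilities also form a geometric series.

### 3.3 Answer every query from that window

For an initial segment $B$, define

$$\sigma(B)=\mathbf 1\{\widehat V(J_n,B)-\widehat V(J_n)\le\theta\}. \tag{3}$$

Return the function $f$ with $f(x)=h_0(x)$ if $\sigma(B_x^0)=\sigma(B_x^1)$, and $f(x)=-h_0(x)$ otherwise. If there is a first hypothesis whose penalized risk is within $\theta$ of the minimum, then $f$ is that hypothesis. In general $f$ is a pointwise limit of such near-minimizers.

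**Theorem 3.2 (Upper bound).** *For every class of VC dimension one, this is a $(k,\rho)$-replicable $(\alpha,\beta)$-learner whenever*

$$m\ge C\left(\rho^{-2}\alpha^{-2}+k^2\rho^{-2}\alpha^{-4/3}+\Lambda\right).$$

## 4 Why the quadratic cost is necessary

Both lower bounds in this section move the distribution by an amount that $m$ examples cannot detect. On a suitable set of points, the law of the learner's answers must move with it, even conditionally on the seed. Two runs therefore differ on a set of comparable mass with constant probability, and $k$ random queries have $k$ chances to find that set.

### 4.1 Slide a threshold

Place a label signal of height $\alpha^{1/3}$ on a window of mass $\alpha^{2/3}$. A shift of order $m^{-1/2}$ is then hidden both in the ranks and in the labels.

**Theorem 4.1 (Lower bound beyond Littlestone classes).** *If $\mathcal H$ has infinite Littlestone dimension, then $m_{\mathcal H}(k)\ge ck^2/(\rho^2\alpha^{4/3})$.*

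### 4.2 Remove the origin of the ranks

Rotating a uniform circle leaves its marginal unchanged. On one fixed circle, however, the learner could count ranks from a named point. We therefore attach a circle to every vertex of a butterfly network, and rotate the circles along its edges.

Let $N$ be an odd prime and let $L\ge1$. The component $\mathcal X_{N,L}$ is $[L]\times\mathbb F_N^L\times\mathbb F_N$. A *route* is a triple $r=(a,b,o)\in\mathbb F_N^L\times\mathbb F_N^L\times\mathbb F_N$. Its point at *height* $\ell\in[L]$ and *angle* $z\in\mathbb F_N$ is

$$r[\ell,z]=\Big(\ell,\ (b_1,\dots,b_\ell,a_{\ell+1},\dots,a_L),\ z+o+\sum_{i\le\ell}a_ib_i\Big). \tag{4}$$

Put $\Gamma=\{1,\dots,(N-1)/2\}$. On the disjoint union of all components, let $h_r$ be positive exactly at the points $r[\ell,z]$ with $\ell\in[L]$ and $z\in\Gamma$. Let $\mathcal C$ be the class of all $h_r$.

For $d\ge3$, take $s=\lfloor d/3\rfloor$ disjoint copies of this domain, and allow any member of $\mathcal C$ on each copy. Add freely labeled points until the VC dimension is $d$. Call the result $\mathcal H_d$.

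**Theorem 4.2 (A class that attains the union bound).** *The class $\mathcal C$ has VC dimension at most three, so $\mathcal H_d$ is well defined. It satisfies $m_{\mathcal H_d}(k)\ge cdk^2/(\rho^2\alpha^2)$.*

## 5 Complementary guarantees

### 5.1 Learn a full finite class

A learner on $d$ points can round coordinates separately, so that a few answers change often. It can also round them jointly, so that many answers change rarely. No intermediate scheme beats the better of these by more than a constant factor.

**Theorem 5.1 (Saturation at $\sqrt d$ queries).** *Every class of VC dimension $d$ has $m_{\mathcal H}(k)\ge cd\min\{k^2,d\}/(\rho^2\alpha^2)$. The full class on $d$ points has $m_{\mathcal H}(k)\le C(d^2/(\rho^2\alpha^2)+\Lambda)$ for every $k$.*

### 5.2 Let one query depend on the seed

The seed in [Zha26a] is public, but the query is fixed before the seed is drawn. Theorem 4.1 shows that this order is essential.

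**Corollary 5.2 (Queries chosen after the seed).** *Let $\alpha,\beta,\rho\le10^{-5}$. There is an $(\alpha,\beta)$-learner with*

$$\mathbb E_\omega\sup_x\mathbb P_{S,S'}\{A(S;\omega)(x)\ne A(S';\omega)(x)\}\le\rho\quad\text{for every }D \tag{5}$$

*if and only if $\mathcal H$ has finite Littlestone dimension.*

## 6 Conclusion

The Littlestone dimension decides whether the cost of hidden queries is bounded or quadratic. In the quadratic case, the coefficient has order $\alpha^{-4/3}$ in VC dimension one and can have order $\alpha^{-2}$ in every VC dimension from three on. We have not determined the worst case in VC dimension two. Our bounds place its exponent between $4/3$ and $2$.

## Appendix A. Proof roadmap

Appendix B proves the results of Section 3. Appendix C develops the two lemmas shared by Theorems 4.1 and 4.2, which are proved in Appendices D and E. Appendix F proves Theorem 5.1 independently. Appendix G assembles Theorem 2.2 and the corollaries. Appendices D and E use the notation of Appendix C; other symbols are local.

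## Appendix B. The window learner

**Lemma B.1 (Nested events).** *For a countable family of events $E$, totally ordered by inclusion and each of probability at most $p$,*

$$\mathbb E\sup_E|\widehat{\mathbb P}(E)-\mathbb P(E)|\le4\sqrt{p/m}.$$

*Proof.* Symmetrization bounds the left side by $2/m$ times the expected maximal absolute sum of random signs over the examples in $E$. Given the sample, these are partial sums of one random walk. Its length $N$ is the number of examples in the union of the events, and that union has probability at most $p$. Doob's inequality bounds the expected maximum by $2\sqrt N$, and $\mathbb E\sqrt N\le\sqrt{mp}$. ∎

The events $\{h\notin B_X^b\}$ are nested for each $b\in\{0,1\}$. With (I2) and Markov's inequality, this gives

$$\mathbb E\|\widehat F-F\|_\infty\le4/\sqrt m,\qquad \mathbb P(\mathcal E^c)\le C/(\varepsilon\sqrt m). \tag{6}$$

*Proof of Proposition 3.1.* Let $\mathcal N=\{h:\operatorname{dist}(F(h),J)\le13w\}$. Outside $\mathcal N$, the population objective for either $J$ or $J'$ is at least $\mathrm{OPT}+13\varepsilon\ge V(J)+6\varepsilon$. In particular $\mathcal N$ is nonempty.

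On $\mathcal E$, each empirical objective is within $2\varepsilon$ of its population value. Outside $\mathcal N$ it is therefore at least $\widehat V(J)+2\varepsilon$. Restricting all infima to $\mathcal N$ thus changes neither truncated gap. If $B\cap\mathcal N$ is empty, both truncated gaps equal $\varepsilon$.

Fix $g\in\mathcal N$. On $\mathcal N$, the empirical and population objectives differ by the constant $(\widehat R-R)(g)$, plus an error of absolute value at most

$$Z=\sup_{h\in\mathcal N}\left|(\widehat R-R)(h)-(\widehat R-R)(g)\right|+\lambda\|\widehat F-F\|_\infty.$$

The constant cancels in a gap. Hence the truncated gaps differ by at most $2Z$ on $\mathcal E$.

For $h\succeq g$, (I3) gives

$$\mathbf 1\{h(x)\ne y\}-\mathbf 1\{g(x)\ne y\}=y\,h_0(x)\sum_{b=0}^1(-1)^b\,\mathbf 1\{g\in B_x^b,\ h\notin B_x^b\}.$$

Splitting according to $b$ and the sign of $y\,h_0(x)$ produces four nested families of events. For $h\in\mathcal N$, each event has probability at most

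$$2(F(h)-F(g))\le2(|J|+26w)\le54|J|.$$

The case $h\preceq g$ is symmetric. Lemma B.1 and (6) give $\mathbb EZ\le C\sqrt{|J|/m}+4\lambda/\sqrt m$. Finally, $\lambda=\sqrt w\le\sqrt{|J|}$. ∎

*Proof of Theorem 3.2.* **Accuracy.** We have $\widehat V(J)=\min\{\widehat V(J^-),\widehat V(J^+)\}$. Thus step (2) increases $\widehat V$ by at most $\theta_j$, and

$$\widehat V(J_j)\le\min_{\mathcal H_c}\widehat R+7\varepsilon\qquad(0\le j\le n). \tag{7}$$

Let $\mathcal G$ be the set of hypotheses whose empirical objective for $J_n$ is at most $\widehat V(J_n)+\theta$. Enumerate $\mathcal G$, repeating members if it is finite, and let $g_i$ be the least of its first $i$ members in the linear order.

An initial segment $B$ meets $\mathcal G$ exactly when $\sigma(B)=1$. In that case it contains $g_i$ for all large $i$, and otherwise it contains no $g_i$. Therefore $g_i\to f$ pointwise, and $R(g_i)\to R(f)$ by dominated convergence.

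By (7), $\widehat R(g_i)\le\min_{\mathcal H_c}\widehat R+8\varepsilon$. For the stated budget, (I2) gives $\|\widehat R-R\|_\infty\le\varepsilon$ except with probability $\beta$. On that event $R(f)\le\mathrm{OPT}+10\varepsilon=\mathrm{OPT}+\alpha$.

**Replicability.** Fix $D$ and $Q$. Define a population run by using $V$ in place of $\widehat V$ in (2) and (3), with the same seed. Its window $J_j$ depends only on $\theta_0,\dots,\theta_{j-1}$. It has length $2^{-j}\ge w$, and the argument for (7) gives $V(J_j)\le\mathrm{OPT}+7\varepsilon$.

The answers on $Q$ are determined by the $n$ tests (2) and at most $2k$ tests (3). At the first test where an empirical run differs from the population run, both use the population window. A fresh uniform threshold must then fall between the two truncated gaps. By Proposition 3.1, (6), and $|J_n|<2w$, the probability of any difference is at most

$$\frac C{\varepsilon\sqrt m}+\sum_{j<n}\frac{C\sqrt{2^{-j}/m}}{\varepsilon2^{-j/4}}+2k\,\frac{C\sqrt{2w/m}}{\varepsilon}\le\frac{C\left(\varepsilon^{-1}+k\varepsilon^{-2/3}\right)}{\sqrt m}.$$

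The stated budget makes this at most $\rho/2$. Two empirical runs with the same seed have the same population run, so they disagree on $Q$ with probability at most $\rho$. ∎

## Appendix C. Order averaging and invisible shifts

For sets of integers, $B<B'$ means that every member of $B$ is smaller than every member of $B'$.

**Lemma C.1 (Order averaging).** *For all integers $K\ge n\ge1$ and every $\kappa>0$, there is an integer $L$ with the following property. Let $\Omega$ be finite, and let $G_\xi:[L]^n\to\Omega$ depend measurably on a random element $\xi$. Then there are nonempty blocks $B_1<\dots<B_K$ in $[L]$, not depending on $\xi$, such that*

$$\mathbb E_\xi\|\mu_\xi(i)-\mu_\xi(i')\|_2^2\le\kappa^2$$

*whenever $i,i'\in[K]^n$ each have distinct entries and these occur in the same relative order. Here $\mu_\xi(i)\in\mathbb R^\Omega$ is the law of $G_\xi(\ell)$ when the $\ell_j$ are independent and uniform in $B_{i_j}$.*

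*Proof.* For a set $\ell=\{\ell_1<\dots<\ell_n\}$, let $g(\ell)$ be the random vector with entries

$$(n!)^{-1/2}\,\mathbf 1\{G_\xi(\ell_{\sigma(1)},\dots,\ell_{\sigma(n)})=o\},\qquad o\in\Omega,\ \sigma\in S_n.$$

This is a unit vector in the Hilbert space $L^2(\xi;\mathbb R^{\Omega\times S_n})$.

Fix an integer $t$. Color each set $\ell=\{\ell_1<\dots<\ell_{n+1}\}$ by the $n$ numbers

$$\langle g(\ell\setminus\{\ell_j\}),\,g(\ell\setminus\{\ell_{j+1}\})\rangle,\qquad 1\le j\le n,$$

rounded down to multiples of $1/t$. There are at most $(t+1)^n$ colors. For large $L$, Ramsey's theorem gives a homogeneous set of size $Kt$. Cut it into $K$ consecutive blocks of size $t$. Two $n$-subsets of this set that differ only in their $j$th elements have inner product in a fixed interval $[c_j,c_j+1/t]$.

Fix all elements except the $j$th. Average $g$ over that element in either of two distinct blocks lying between its neighbors. Each average has squared norm at most $c_j+2/t$, and their inner product is at least $c_j$. Their distance is therefore at most $2/\sqrt t$. Averaging over the other elements preserves this bound.

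Any increasing vector of block indices can be changed to $(1,\dots,n)$ by $n$ such moves, working from left to right. The averages of $g$ for any two increasing index vectors are thus within $4n/\sqrt t$. Reading off the entries for one permutation bounds the required expectation by $16n^2n!/t$. Choose $t$ to make this at most $\kappa^2$. ∎

We next describe the common experiment. Let $A$ be $(k,\rho)$-replicable with budget $m$. An *environment* is $\xi=(\omega,\zeta)$, where $\zeta$ is auxiliary randomness independent of the seed. A *lifting* assigns a distribution on $\mathcal X$ to each $\zeta$ and each point $u$ of a parameter space $\mathcal U$. We write $\iota(u)$ for a fresh draw from it. The averaged prediction is

$$f_S(u)=\mathbb E_\iota\,A(S;\omega)(\iota(u))\in[-1,1].$$

Fix laws $P$ on $\mathcal U\times\{-1,+1\}$ and $\nu$ on $\mathcal U$, and a map $\phi:\mathcal U\to\mathcal U$. Independently of $\xi$, draw independent $(U_i,Y_i)\sim P$ for $i\le m$ and $W_j\sim\nu$ for $j\le q$. Define two samples and two transcripts:

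$$S=(\iota(U_i),Y_i)_i,\qquad T=\big(W_j,\ A(S;\omega)(\iota(W_j))\big)_j,$$

$$S^\phi=(\iota(\phi U_i),Y_i)_i,\qquad T^\phi=\big(W_j,\ A(S^\phi;\omega)(\iota(\phi W_j))\big)_j.$$

Let $P_\phi$ be the law of $(\phi U_1,Y_1)$. The number $q$ is used only in the analysis and may greatly exceed $k$.

**Lemma C.2 (An invisible shift forces disagreement).** *Let $\psi:\mathcal U\to[-1,1]$, $\tau>0$, and $q=\lceil100/\tau^2\rceil$. Suppose that:*

1. *$\int(\psi f)\circ\phi\,d\nu=\int\psi f\,d\nu$ for every bounded measurable $f$;*
2. *$\mathrm{TV}(P^m,P_\phi^m)\le1/100$;*
3. *$\int(\psi\circ\phi-\psi)f_S\,d\nu\ge3\tau$ with probability at least $4/5$;*
4. *the conditional laws of $T$ and $T^\phi$ given $\xi$ have expected total variation distance at most $1/100$.*

*Then $k\tau\le9\rho$.*

*Proof.* Put $M(S)=\int\psi f_S\,d\nu$ and $M^+(S)=\int(\psi\circ\phi)f_S\,d\nu$. For a transcript $(W_j,y_j)_j$, put $Z=q^{-1}\sum_j\psi(\phi W_j)y_j$.

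Given $\xi$ and $S$, the mean of $Z(T)$ is $M^+(S)$. By condition 1, the mean of $Z(T^\phi)$ given $\xi$ and $S^\phi$ is $M(S^\phi)$. Both conditional variances are at most $1/q$. Each statistic therefore deviates from its mean by more than $\tau$ with probability at most $1/100$.

Given $\xi$, let $S'$ be a copy of $S$ independent of everything else, and put $M'=M(S')$. Apply in turn condition 2, the deviation bound, condition 4, the deviation bound, and condition 3:

$$\begin{aligned}
\mathbb P\{M(S)\ge M'+\tau\}&\ge\mathbb P\{M(S^\phi)\ge M'+\tau\}-0.01\\
&\ge\mathbb P\{Z(T^\phi)\ge M'+2\tau\}-0.02\\
&\ge\mathbb P\{Z(T)\ge M'+2\tau\}-0.03\\
&\ge\mathbb P\{M^+(S)\ge M'+3\tau\}-0.04\\
&\ge\mathbb P\{M(S)\ge M'\}-0.24\ \ge\ 1/4.
\end{aligned}$$

The last step uses the symmetry between $S$ and $S'$.

When $M(S)\ge M'+\tau$, we have $\int|f_S-f_{S'}|\,d\nu\ge\tau$. The two outputs then differ at a fresh query $\iota(W)$, with $W\sim\nu$, with probability at least $\tau/2$. Draw $k$ such queries independently. Conditional on $\zeta$ and on these queries, Definition 2.1 applies. Hence $\rho\ge\frac14(1-e^{-k\tau/2})$, which gives $k\tau\le9\rho$ because $\rho<1/100$. ∎

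## Appendix D. The lower bound for thresholds

*Proof of Theorem 4.1.* Fix a $(k,\rho)$-replicable $(\alpha,\beta)$-learner with budget $m$. We verify Lemma C.2 with $\xi=\omega$ and $\mathcal U=(0,1]$.

**Step 1: define the experiment.** Put $\gamma=2\alpha^{1/3}<1/2$ and $w=\gamma^2<1/4$, so that $\gamma w=8\alpha$. For $|u-1/2|\le w/2$, let

$$\eta(u)=\gamma\sin\frac{2\pi(u-1/2)}w,\qquad \psi(u)=-\cos^2\frac{\pi(u-1/2)}w.$$

Let both functions vanish elsewhere. Under $P$, the point $U$ is uniform and $\mathbb E[Y\mid U]=\eta(U)$. Let $\nu$ be uniform on $[1/2-w,1/2+w]$.

Set $\delta=c_0/\sqrt m$ and $\tau=\delta/(10w)$, for a small universal $c_0$. By (I1) and $w\ge\alpha$, we can ensure $\delta\le w/100$. Let $\phi$ be the increasing piecewise linear map through

$$(0,0),\quad(1/4,\,1/4+\delta),\quad(3/4,\,3/4+\delta),\quad(1,1).$$

It translates the support of $\nu$ by $\delta$. The translate still contains the support of $\psi$, so condition 1 holds.

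**Step 2: hide the shift.** The density of $P$ is $(1+y\eta(u))/2\ge1/4$. The density of $P_\phi$ is $g(u)(1+y\eta(u-\delta))/2$, where $|g-1|\le C\delta$. Since $\int(\eta')^2=2\pi^2\gamma^2/w=2\pi^2$,

$$\chi^2(P_\phi\,\|\,P)\le C\delta^2+C\int(\eta(u-\delta)-\eta(u))^2\,du\le C\delta^2.$$

Pinsker's inequality gives $\mathrm{TV}(P^m,P_\phi^m)\le C\delta\sqrt m$. Condition 2 holds for small $c_0$.

**Step 3: choose the lifting.** Put $n=m+q$. For points $x_1,\dots,x_L$ as in (I4) and $\ell\in[L]^n$, define a table $G_\omega(\ell)$. For each label vector $y\in\{-1,+1\}^m$, it lists the answers at $x_{\ell_{m+1}},\dots,x_{\ell_n}$ after training on $(x_{\ell_i},y_i)_{i\le m}$. The set $\Omega$ of possible tables depends only on $m$ and $q$.

Apply Lemma C.1 with a large even $K$ and a small $\kappa$. Let $\iota(u)=x_\ell$, with $\ell$ uniform in $B_{\lceil Ku\rceil}$.

As $K\to\infty$, with probability tending to one the $n$ parameters $U_i,W_j$ have distinct block indices both before and after applying $\phi$. On that event, the two index vectors have the same relative order. Conditional on these parameters and the labels, the two laws of the answers given $\omega$ then have expected total variation distance at most $\kappa\sqrt{|\Omega|}$. Averaging proves condition 4 for suitable $K$ and $\kappa$.

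**Step 4: use accuracy.** Under the law of $(\iota(U),Y)$, the output has risk $\frac12-\frac12\int\eta f_S$. Some hypothesis is negative on the first $K/2$ blocks and positive on the rest. Thus $\mathrm{OPT}\le\frac12-\frac12\int|\eta|$. With probability at least $1-\beta$,

$$\int\eta f_S\ge\int|\eta|-2\alpha=\frac{16\alpha}\pi-2\alpha\ge3\alpha.$$

Now $\psi'=\pi\eta/(8\alpha)$, and $\psi'$ is $2\pi^2/w^2$-Lipschitz. On the same event, Taylor's theorem gives

$$\int(\psi\circ\phi-\psi)f_S\,d\nu\ge\frac{\delta}{2w}\cdot\frac{\pi}{8\alpha}\cdot3\alpha-\frac{\pi^2\delta^2}{w^2}\ge\frac{3\delta}{10w}=3\tau.$$

This is condition 3. Lemma C.2 yields $kc_0/(10w\sqrt m)\le9\rho$. Substituting $w=4\alpha^{2/3}$ proves the theorem. ∎

## Appendix E. Circles without an origin

*Proof of Theorem 4.2.* **Step 1: bound the VC dimension.** Consider two routes $r,r'$ in one component. Their middle coordinates in (4) agree at height $\ell$ exactly when $b_i=b_i'$ for $i\le\ell$ and $a_i=a_i'$ for $i>\ell$. These heights form an interval $I$. If $\ell-1,\ell\in I$, then $a_\ell b_\ell=a_\ell'b_\ell'$. Hence the angles of the two routes differ by one constant throughout $I$.

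The intersection of $\Gamma$ with a translate of itself is an initial or final segment of $\Gamma$, possibly empty. So, among the positive points $r[\ell,z]$ of $h_r$, any hypothesis selects those with height in an interval and angle in such a segment. Hypotheses from other components select nothing.

Suppose four points are shattered, and choose $h_r$ positive on all four. Each point can be omitted alone. It must therefore have the strictly lowest height, the strictly highest height, the strictly smallest angle, or the strictly largest angle. Each role belongs to at most one point, so each point has exactly one role.

A hypothesis selecting the lowest and highest points has all four heights in its interval. Its segment contains one of the four angles, and thus contains the smallest or the largest of them. It therefore selects a third point, contradicting shattering. VC dimension is additive over independently labeled disjoint domains, so $\mathcal H_d$ is well defined.

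**Step 2: define the experiment.** Fix a $(k,\rho)$-replicable $(\alpha,\beta)$-learner for $\mathcal H_d$ with budget $m$. Put $\gamma=50\alpha<1/2$ and $N_0=C_0\gamma\sqrt{m/s}$, for a large universal $C_0$. By (I1), $N_0\ge3$. By Bertrand's postulate, choose a prime $N\in[N_0,2N_0]$. Set $\tau=1/(10N)$.

Let $\mathcal U=[s]\times\mathbb F_N$. Under $P$, the pair $(j,z)$ is uniform and its label has mean $\gamma\sin(2\pi z/N)$. The auxiliary randomness $\zeta$ consists of independent uniform routes $r_1,\dots,r_s$ in $\mathcal X_{N,L}$, with $L$ chosen below. The lifting is $\iota(j,z)=r_j[\ell,z]$ in copy $j$, at a fresh random height $\ell$.

For an index $j$ to be selected in Step 4, let $\phi$ send $(j,z)$ to $(j,z+1)$ and fix all other copies. Let $\nu$ be uniform on copy $j$. Since $\phi$ preserves $\nu$, condition 1 of Lemma C.2 holds. Also $\chi^2(P_\phi\,\|\,P)\le C\gamma^2/(sN^2)$, so condition 2 holds for large $C_0$.

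**Step 3: choose the heights.** Put $n=m+q$. For a height vector $\ell\in[L]^n$, define a table $G_\xi(\ell)$. For every choice of $n$ parameters in $\mathcal U$ and $m$ labels, lift the parameters at the heights $\ell$, train on the first $m$ points, and record the answers at the last $q$. The set $\Omega$ of tables does not depend on $L$.

Apply Lemma C.1 with $2K$ blocks. A *lower height* is a uniform element of a uniform block among the first $K$. An *upper height* uses the last $K$ blocks. Our lifting uses lower heights.

Let $\mu_\xi^-$ and $\mu_\xi^+$ be the laws of the table at independent lower and upper heights, respectively. Write $\|\cdot\|$ for the norm of $L^2(\xi;\mathbb R^\Omega)$. Pair each lower block index $i$ with $i+K$. Some index repeats with probability at most $n^2/(2K)$, so

$$\|\mu^--\mu^+\|\le\kappa+n^2/K.$$

Let $\xi'$ be obtained from $\xi$ by adding one to the offset $o$ of route $r_j$. It has the same law as $\xi$. Therefore

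$$u=\mu_{\xi'}^--\mu_\xi^-\quad\text{and}\quad v=\mu_{\xi'}^+-\mu_\xi^+\quad\text{satisfy}\quad\|u-v\|\le2(\kappa+n^2/K). \tag{8}$$

We show next that $u$ and $v$ cannot be close unless both are small. Let $i=\min B_{K+1}$. Condition on all of $\xi$ except the three entries $a_i,b_i,o$ of route $r_j$, and abbreviate them as $a,b,o$. By (4), points at lower heights depend on these entries only through $(a,o)$. Points at upper heights depend on them only through $(b,o+ab)$.

Thus each coordinate of $u$ has the form $u(a,o)$, and each coordinate of $v$ has the form $v(b,o+ab)$. Both average to zero in their second arguments. Expand them in that argument, using the characters $e(tz)=\exp(2\pi\sqrt{-1}\,tz/N)$. With Fourier coefficients $u_t$ and $v_t$,

$$\mathbb E_{a,b,o}\left[u(a,o)\,v(b,o+ab)\right]=\sum_{t\ne0}\mathbb E_{a,b}\left[\overline{u_t(a)}\,v_t(b)\,e(tab)\right].$$

For $t\ne0$, the matrix $(N^{-1/2}e(tab))_{a,b}$ is unitary. As in Lindsey's lemma, the $t$th term therefore has absolute value at most $\frac12N^{-1/2}(\mathbb E|u_t|^2+\mathbb E|v_t|^2)$. Sum over $t$ and the coordinates, and remove the conditioning. This gives $2\langle u,v\rangle\le N^{-1/2}(\|u\|^2+\|v\|^2)$. Since $N\ge3$,

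$$\|u-v\|^2\ge(1-3^{-1/2})\|u\|^2\ge\|u\|^2/4.$$

By (8), $\|u\|\le4(\kappa+n^2/K)$.

The transcript $T^\phi$ in environment $\xi$ has the law of $T$ in environment $\xi'$. Moreover, $T$ is a function of the table and the independent variables $U_i,Y_i,W_j$. The expected distance in condition 4 is therefore at most $\sqrt{|\Omega|}\,\|u\|$. For small $\kappa$ and large $K$, that condition holds for every choice of $j$ with the same blocks.

**Step 4: select an accurate copy.** Put

$$\Delta_j=\mathbb E_z\left[|\sin(2\pi z/N)|-\sin(2\pi z/N)\,f_S(j,z)\right]\ge0.$$

The hypotheses $h_{r_j}$ predict the sign of every nonzero label mean. So the excess risk is at least $\frac\gamma{2s}\sum_j\Delta_j$. Whenever the output is accurate, the average of the $\Delta_j$ is at most $1/25$, and at most a tenth of them exceed $2/5$. Hence some fixed $j$ has $\mathbb P\{\Delta_j\le2/5\}\ge4/5$. Select this $j$.

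Since $\mathbb E_z|\sin(2\pi z/N)|\ge\mathbb E_z\sin^2(2\pi z/N)=1/2$, this event implies $\mathbb E_z[\sin(2\pi z/N)f_S(j,z)]\ge1/10$. Take $\psi(j,z)=-\cos(\pi(2z-1)/N)$, and let $\psi$ vanish on the other copies. Then

$$\psi(j,z+1)-\psi(j,z)=2\sin(\pi/N)\sin(2\pi z/N).$$

The integral in condition 3 is at least $\sin(\pi/N)/5\ge2/(5N)\ge3\tau$.

Lemma C.2 gives $k\le90\rho N\le C\rho\alpha\sqrt{m/s}$. The theorem follows because $s\ge d/5$. ∎

## Appendix F. Finitely many shattered points

*Proof of the lower bound in Theorem 5.1.* Fix a $(k,\rho)$-replicable $(\alpha,\beta)$-learner with budget $m$, and fix shattered points $x_1,\dots,x_d$. Put $\gamma=50\alpha<1/2$. For $t\in[-\gamma,\gamma]^d$, let $D_t$ be uniform on these points, with label mean $t_i$ at $x_i$.

Fix the seed for now. Let $f,f'\in\{-1,+1\}^d$ be the restrictions of two independent outputs, and write $\mathbb E_t$ for expectation over the samples.

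The coordinates of the likelihood score are $\sum_{l\le m}\mathbf 1\{X_l=x_i\}(Y_l-t_i)/(1-t_i^2)$. They are centered and uncorrelated, with variances at most $I=2m/d$. By Cauchy–Schwarz, every fixed function $G$ of the sample with $|G|\le1$ satisfies

$$\|\nabla_t\mathbb E_tG\|_2\le\sqrt I. \tag{9}$$

**Step 1: discard large changes.** Let $d_H$ denote Hamming distance. Two outputs disagree on $k$ independent uniform queries with probability

$$\operatorname{dis}(y,y')=1-(1-d_H(y,y')/d)^k.$$

This function satisfies the triangle inequality. Put $e_t(y)=\mathbb E_t\operatorname{dis}(y,f')$ and $r=\mathbb E_te_t(f)$. For every $t$, the average of $r$ over the seed is at most $\rho$.

With the cutoff $\chi(z)=(1-3z)_+^2$, define

$$a=\mathbb E_t\chi(e_t(f)),\qquad b_i=\mathbb E_t[\chi(e_t(f))f_i],\qquad v_i=a^2-b_i^2\ge0.$$

These are continuously differentiable in $t$. Since $|\chi'|\le6$, the product rule and (9) give $\|\nabla a\|_2,\|\nabla b_i\|_2\le7\sqrt I$.

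If $y$ and $y'$ both have positive cutoff weight, then $\operatorname{dis}(y,y')\le e_t(y)+e_t(y')<2/3$. Consequently

$$\frac{k\,d_H(y,y')}d\le\log\frac1{1-\operatorname{dis}(y,y')}\le3\operatorname{dis}(y,y').$$

We have $\sum_iv_i=2\,\mathbb E_t[\chi(e_t(f))\chi(e_t(f'))\,d_H(f,f')]$ and $\chi(z)\ge1-6z$. Therefore

$$\sum_iv_i\le6dr/k,\qquad 1-a\le6r. \tag{10}$$

**Step 2: bound a vector field.** Set $\Phi_i=\frac12(4-3a)(3a^2b_i-b_i^3)$. At $a=1$ this is the cubic potential of [Zha26a], written for signed labels. Direct calculation gives

$$\frac{\partial\Phi_i}{\partial a}=12ab_i(1-a)-\tfrac32b_iv_i,\qquad \frac{\partial\Phi_i}{\partial b_i}=\tfrac32(4-3a)v_i.$$

Using $\|\nabla a\|_1\le7\sqrt{dI}$ and (10), we obtain

$$\sum_i\left|\frac{\partial\Phi_i}{\partial t_i}\right|\le C\sqrt I\left(\sqrt d\,(1-a)+\sum_iv_i\right)\le Cr\sqrt I\left(\sqrt d+\frac dk\right). \tag{11}$$

We also have $|\mathbb E_tf_i-b_i|\le1-a$ and

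$$\Phi_i-b_i=b_i\left[\tfrac12(4-3a)v_i-(1-a)(1+a-3a^2)\right].$$

Hence

$$\|\Phi-\mathbb E_tf\|_1\le3d(1-a)+2\sum_iv_i\le30dr. \tag{12}$$

**Step 3: integrate.** Average over the seed and over uniform $t\in[-\gamma,\gamma]^d$. The excess risk of $f$ is $(\|t\|_1-\langle t,f\rangle)/(2d)$. Accuracy therefore gives

$$\mathbb E\langle t,f\rangle\ge(1-2\beta)\gamma d/2-2\alpha d\ge0.45\,\gamma d.$$

By (12) and $\rho<1/100$, $\mathbb E\langle t,\Phi\rangle\ge0.15\,\gamma d$. Integrate by parts in each coordinate, as in the fingerprinting lemma [BSU17], and apply (11):

$$0.3\,\gamma d\le2\,\mathbb E\langle t,\Phi\rangle=\mathbb E\sum_i(\gamma^2-t_i^2)\frac{\partial\Phi_i}{\partial t_i}\le C\gamma^2\rho\sqrt{\frac md}\left(\sqrt d+\frac dk\right).$$

Rearranging gives $m\ge cd\min\{k^2,d\}/(\rho^2\alpha^2)$. ∎

*Proof of the upper bound in Theorem 5.1.* We combine correlated sampling with a sine profile in the style of [KORW08]. Put

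$$\widehat b_x=\frac1m\sum_{l\le m}Y_l\mathbf 1\{X_l=x\},\qquad \vartheta_x=\frac\pi4\left(1+\operatorname{clip}(2d\,\widehat b_x/\alpha)\right),$$

where $\operatorname{clip}$ truncates to $[-1,1]$. Let $\Pi_S$ be the product law under which $f(x)=+1$ with probability $\sin^2\vartheta_x$. Draw $f$ from $\Pi_S$ with a shared-seed sampler whose outputs on any two laws differ with probability at most twice their total variation distance [KT02].

The output can oppose the empirical sign only where $|\widehat b_x|<\alpha/(2d)$. Its empirical excess risk is thus at most $\alpha/2$, and (I2) gives accuracy.

The Hellinger affinity of $\Pi_S$ and $\Pi_{S'}$ is $\prod_x\cos(\vartheta_x-\vartheta_x')$. Hence

$$\mathrm{TV}(\Pi_S,\Pi_{S'})^2\le1-\prod_x\cos^2(\vartheta_x-\vartheta_x')\le\left(\frac{\pi d}{2\alpha}\right)^2\|\widehat b-\widehat b'\|_2^2.$$

Since $\mathbb E\|\widehat b-\widehat b'\|_2^2\le2/m$, the two entire outputs differ with probability at most $Cd/(\alpha\sqrt m)$. This is at most $\rho$ for the stated budget. ∎

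## Appendix G. Completing the rates and corollaries

*Proof of Theorem 2.2.* Apply (I1) with disagreement parameters $\rho$ and $\rho/k$. A union bound gives, for every class,

$$c\left(\frac d{\rho^2\alpha^2}+\Lambda\right)\le m_{\mathcal H}(k)\le C\left(\frac{dk^2}{\rho^2\alpha^2}+\Lambda\right). \tag{13}$$

Combine (13) with Theorems 3.2 and 4.1 for part (a), with Theorem 4.2 for part (b), and with Theorem 5.1 for part (c). ∎

*Proof of Corollary 2.3.* In the finite case, the learner in (I5) works for every $k$. In the infinite case, use Theorem 4.1 and (13). ∎

*Proof of Corollary 5.2.* The learner in (I5) satisfies (5). Conversely, let $A$ satisfy (5), and fix $D$. Write $r(\omega)$ for the supremum in (5), and let $f_\omega(x)$ be a most likely value of $A(S;\omega)(x)$ given $\omega$. The other value has conditional probability $p\le1/2$, so $p\le2p(1-p)\le r(\omega)$.

Let $A^*$ take the pointwise majority of $T$ runs of $A$, on independent samples with the same seed. Choose an odd $T=O(\log(k/\rho))$ with $e^{-T/8}\le\rho/k$. Outside a set of seeds of probability at most $4\rho$, we have $r(\omega)\le1/4$. For such a seed, Hoeffding's inequality gives $\mathbb P\{A^*(x)\ne f_\omega(x)\mid\omega\}\le\rho/k$ for every $x$. Thus $A^*$ is $(k,6\rho)$-replicable.

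At each $x$, the output of $A^*$ differs from its first constituent run with probability at most $6\rho$. By Markov's inequality, $A^*$ is an $(\alpha+\sqrt{6\rho},\,\beta+\sqrt{6\rho})$-learner. All three new parameters are below $1/100$, and the budget of $A^*$ grows only logarithmically in $k$. Theorem 4.1 therefore rules out infinite Littlestone dimension. ∎

## References

- [ALMM19] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- [BBE+26] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.
- [BSU17] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
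- [HIK+24] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. FOCS, 2024.
- [HIY26] M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200v2, 2026.
- [HM25] M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. STOC, 2022.
- [Kal07] N. J. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics* 58, 2007.
- [KORW08] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- [KT02] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM* 49, 2002.
- [Zha26a] G. Zhang. The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062, 2026.
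- [Zha26b] G. Zhang. Strictly replicable realizable learning: Unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.
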